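\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\hth}{\hat\theta}

\title{The Linear Phase of Two Layer ReLU Networks\\ for Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Test error curves for a mixture of two Gaussian clusters are known exactly for linear classifiers. We ask when a two-layer ReLU network with free biases, trained to global optimality with $l_2$ regularization $\lambda$, is such a classifier. The sample size $n$ and the dimension $d$ grow with $\alpha=n/d$ fixed. With the square loss this never happens. With the logistic loss there is a linear phase at every $\alpha$: at all widths simultaneously, every global minimizer has exactly the decision rule of ridge logistic regression. For small $\lambda$ a nonlinear network lowers the risk by an amount of order $n$. We give an explicit criterion for each phase. The transition occurs at $\lambda\asymp\sqrt\alpha$ as $\alpha\to\infty$, and, for equal clusters, at $\lambda=\exp\{-(5+2\sqrt6+o(1))/\alpha\}$ as $\alpha\to0$.
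\end{abstract}

\section{Introduction}

Much of what is known exactly about double descent comes from linear models. For two Gaussian clusters, the Convex Gaussian Min-max Theorem gives the limiting test error of a regularized linear classifier as a function of $\alpha=n/d$ (\cite{DKT}, \cite{MKLUZ}). A trained hidden layer makes the risk non-convex, and the method no longer applies directly.

Abeykoon, Beknazaryan and Sang \cite{ABS} study this mixture with a ReLU student. They write $\sigma(z)=(z+|z|)/2$ and apply the comparison theorem to the first summand. The second summand leaves no trace in their final equations, which are those of \cite{MKLUZ} for the linear student $z/2$. This cannot be right in general. For $\alpha<1$ and $\lambda\to0$ the equations give zero training loss, while a nonnegative output pays at least $1/2$ in square loss on every negative sample.

Their computation nevertheless raises a question. Give the network an output bias, so that it can represent linear classifiers, and any number of hidden units. \emph{For which losses, sample ratios and regularization strengths can the ReLU really be dropped?}

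\subsection{Various forms of collapse to a linear model}

Sarussi, Brutzkus and Globerson \cite{SBG} and Lyu, Li, Wang and Arora \cite{LLWA} obtain linear decision boundaries for leaky ReLU networks on linearly separable data, under further assumptions such as symmetry of the sample. Frei, Vardi, Bartlett, Srebro and Hu (\cite{FVBSH}, see also \cite{FVBS}) show that all KKT points of the margin problem for a leaky ReLU network have a linear boundary when the data are nearly orthogonal. For Gaussian data this requires $d\gtrsim n^2\log n$. These works also describe gradient flow, which we do not.

The closest result we know with $n$ proportional to $d$ is that of Wang, Hua, Cand\`es and Pilanci \cite{WHCP}. They show by convex duality that a ReLU network with a skip connection recovers a planted linear regression model. In our problem nothing is planted in the network, the classes overlap, and the linear fit has a residual of order one on a typical sample. Recent exact asymptotics for non-convex risks (\cite{MS}, \cite{CCGM}) concern one index or a fixed number of indices, whereas our width is unrestricted.

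\subsection{Our contribution}

For the logistic loss let $r,s,\gamma$ be the usual fixed quantities of the \emph{linear} problem, recalled in Section \ref{fixed}, and put
\begin{equation}\label{Lambda}
\Lambda=\lambda(2s+\gamma-r).
\end{equation}
We prove the following.
\begin{itemize}
\item If $\Lambda>\frac12e^{7r/4}$, every global minimizer of every width is the linear classifier, so its test error is known exactly. If $\Lambda<\frac12$, a network of bounded width beats the linear classifier by order $n$ in risk (Theorem \ref{main}).
\item Both phases occur at every $\alpha$. For large $\alpha$ the transition is at $\lambda\asymp\sqrt\alpha$. For small $\alpha$ it is at an exponentially small $\lambda$, and we find the exact exponent for all cluster sizes (Theorem \ref{phase}).
\item With the square loss there is no linear phase (Proposition \ref{square}).
\end{itemize}
To our knowledge, this is the first exact identification of the global minimizers of a ReLU network of unrestricted width on this mixture in the proportional regime. It does not require separable data.

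\section{A first look at the effect of the ReLU}

This section is informal and is not used in the proofs. Start from the linear fit, with fitted values $z_i$, and let $\omega_i$ be the slope of the loss at sample $i$, in absolute value. A ReLU unit can clip the fitted values from below at a level $t$. With the square loss, clipping at $t=-1$ helps both classes. With the logistic loss, clipping helps the positive samples below $t$ and hurts the negative ones.

In high dimension a unit can also tilt. It can lower its input on one positive sample by $u$, at a net cost $\lambda u^2/2$, and hardly move the other samples. Clipping then returns $\omega_i(t-z_i+u)$. The best choice is $u=\omega_i/\lambda$, and it pays when $z_i-\omega_i/(2\lambda)<t$. The network should therefore stay linear when, at every level $t$, the negative samples outweigh these shifted positive samples. This has to hold out to the most extreme training points, since one exception is enough to destroy exact linearity.

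\section{Two layer neural network with ReLU activation function}

\subsection{Student model}
With $\sigma(z)=z_+=\max(0,z)$, a network of width $K$ is
\[
f(x)=b_0+\frac1K\sum_{k=1}^Ke_k\,\sigma(\theta_k^Tx+b_k),\qquad \theta_k\in\R^d,\quad e_k\in\{-1,1\}.
\]
It predicts $1$ if $f(x)>0$ and $-1$ otherwise. The student of \cite{ABS} is the case $K=1$, $e_1=1$, $b_0=0$, with $\theta_1=\beta/\sqrt d$.

\subsection{Data generation - teacher model}
The labels $y_i=\pm1$ are independent, with probabilities $\rho_{\pm1}\in(0,1)$, and
\[
x_i=y_im+\epsilon_i,\qquad m=\mu\,\eta/\sqrt d,
\]
where $\eta,\epsilon_1,\dots,\epsilon_n$ are independent $\mathcal N(0,I_d)$ vectors. The signal strength $\mu>0$ is fixed, and $\mu=1$ in \cite{ABS}. The matrices $X$ and $Z$ have rows $x_i^T$ and $\epsilon_i^T$. By \emph{label symmetry} we mean the change $(y,m,f)\to(-y,-m,-f)$, which exchanges $\rho_1$ and $\rho_{-1}$.

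\subsection{Loss and risk}
For $\lambda>0$ the risks of a network and of a linear classifier are
\[
\hat R(f)=\sum_{i=1}^nl(y_if(x_i))+\frac{\lambda d}{2K}\sum_{k=1}^K\|\theta_k\|^2,\qquad
L(\theta,c)=\sum_{i=1}^nl\big(y_i(\theta^Tx_i+c)\big)+\frac{\lambda d}2\|\theta\|^2 .
\]
As in \cite{ABS}, biases are not penalized. Except in Proposition \ref{square}, $l(x)=\log(1+e^{-x})$.

Let $(\hth,\hat b)$ minimize $L$, with value $L^*$. With $S(x)=1/(1+e^{-x})$, put
\[
z_i=\hth^Tx_i+\hat b,\quad \omega_i=S(-y_iz_i),\quad \nu_i=y_i\omega_i,\quad a_i=\frac{\omega_i}{\lambda d},\quad \hat r=\|\hth\|^2 .
\]
We write $\mathbf y,\mathbf z,\boldsymbol\nu,\mathbf a$ for the corresponding vectors. Stationarity gives
\begin{equation}\label{kkt}
\sum_ia_iy_ix_i=\hth,\qquad \sum_ia_iy_i=0,\qquad \sum_ia_iy_iz_i=\hat r .
\end{equation}

\subsection{Asymptotic setting and fixed quantities}\label{fixed}
We let $n,d\to\infty$ with $\alpha=n/d$ and $\lambda$ fixed, and ``w.h.p.'' means with probability tending to one. Limits in $\alpha$ or $\lambda$ are taken afterwards.

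Let $y$ be a label and let $G\sim\mathcal N(0,1)$ be independent of it. Given $(r,s,b,\gamma)$, define scalar random variables by
\begin{equation}\label{scalar}
g=ys+b+\sqrt r\,G,\qquad z=g+\gamma\nu,\qquad \nu=y\omega,\qquad\omega=S(-yz).
\end{equation}
The next statement is Theorems 1 and 2 of \cite{MKLUZ}, rescaled to unit noise.

\begin{theorem}[Mignacco et al.]\label{lin}
In probability, $(\hat r,m^T\hth,\hat b)\to(r,s,b)$ and $\frac1n\sum_il(y_iz_i)\to\E\,l(yz)$, where $r,s,\gamma>0$ and $b$ are the unique solution of
\begin{equation}\label{fp}
s=\alpha\gamma\mu^2\E\omega,\quad r=\frac{s^2}{\mu^2}+\alpha\gamma^2\E\omega^2,\quad \E\nu=0,\quad 1=\lambda\gamma+\alpha\E\frac{\gamma S'(z)}{1+\gamma S'(z)} .
\end{equation}
\end{theorem}

Gaussian integration by parts and \eqref{fp} give
\begin{equation}\label{stein}
\lambda r=\alpha\,\E[\nu z].
\end{equation}

\begin{definition}
The pair $(\alpha,\lambda)$ is in the \emph{linear phase} if w.h.p., simultaneously for all $K\ge1$, the minimum of $\hat R$ equals $L^*$, and every minimizer has $e_k\theta_k=\hth$ for all $k$ and makes the same prediction as $\hth^Tx+\hat b$ at every $x\in\R^d$. It is in the \emph{nonlinear phase} if there are fixed $K$ and $c>0$ such that w.h.p.\ some network of width $K$ has $\hat R(f)\le L^*-cn$.
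\end{definition}

We use two standard Gaussian facts. First, w.h.p.\ $\|X\|\le C\sqrt n$, and the restricted isometry property holds \cite{CT}: given $\varepsilon$ and $\bar\alpha$ there is $p>0$ such that, for each $\alpha\le\bar\alpha$, w.h.p.
\begin{equation}\label{rip}
(1-\varepsilon)\sqrt d\,\|u\|\le\|X^Tu\|\le(1+\varepsilon)\sqrt d\,\|u\|\quad\text{whenever }|\operatorname{supp}u|\le pn .
\end{equation}
The cluster means contribute at most $\|m\|\sqrt{pn}\,\|u\|$ here.

Second, if $\varphi$ is an $\ell$-Lipschitz function of a standard Gaussian vector, Herbst's argument \cite{Led} shows that $q\mapsto q^{-1}\log\E e^{q\varphi}$ has derivative at most $\ell^2/2$. Hence
\begin{equation}\label{herbst}
\E e^{2\varphi}\le e^{\ell^2}(\E e^{\varphi})^2 .
\end{equation}
Since $\log\omega$ is $\sqrt r$-Lipschitz in $G$ and $\E[\omega\mid y]=\E\omega/(2\rho_y)$, it follows that
\begin{equation}\label{Gamma}
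\Gamma:=4\rho_1\rho_{-1}\frac{\E\omega^2}{(\E\omega)^2}\in[1,e^r].
\end{equation}

\section{Generalization}

Optimality at all widths reduces to an inequality about a single unit. This is the usual dual certificate for convex neural networks (\cite{Bach}, \cite{PE}). Define
\[
F(w,c)=\sum_ia_iy_i\,\sigma(w^Tx_i+c).
\]

\begin{theorem}\label{cert}
Suppose that w.h.p.\ $\min_iz_i<0<\max_iz_i$ and, for $e=\pm1$ and all $(w,c)$,
\begin{equation}\label{C}
eF(w,c)\le\|\hth\|\,\|w\|,\quad\text{with equality only if }ew\in[0,\infty)\,\hth .
\end{equation}
Then $(\alpha,\lambda)$ is in the linear phase. In the linear phase the test error of every global minimizer, of any width, converges in probability to
\begin{equation}\label{error}
1-\rho_1\Phi\Big(\frac{s+b}{\sqrt r}\Big)-\rho_{-1}\Phi\Big(\frac{s-b}{\sqrt r}\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{theorem}

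\begin{proof}
The value $L^*$ is attained by $\theta_k=e_k\hth$, large hidden biases and a suitable $b_0$. For any network, convexity of $l$, \eqref{kkt} and \eqref{C} give
\begin{align*}
\hat R(f)-L^*&\ge-\sum_i\nu_i(f(x_i)-z_i)+\frac{\lambda d}{2K}\sum_k(\|\theta_k\|^2-\hat r)\\
&=\frac{\lambda d}K\sum_k\Big(\frac{\|\theta_k\|^2+\hat r}2-e_kF(\theta_k,b_k)\Big)\ge\frac{\lambda d}{2K}\sum_k(\|\theta_k\|-\|\hth\|)^2 .
\end{align*}
A minimizer therefore has $e_k\theta_k=\hth$ for all $k$ and, by strict convexity, $f(x_i)=z_i$ for all $i$. Thus $f(x)=\psi(\hth^Tx+\hat b)$, where $\psi$ is nondecreasing, $1$-Lipschitz, and fixes every $z_i$. So $\psi$ is the identity on $[\min z_i,\max z_i]$ and preserves signs. Finally, given its label $y$, a new point has $\hth^Tx+\hat b\sim\mathcal N(y\,m^T\hth+\hat b,\hat r)$, and Theorem \ref{lin} gives \eqref{error}.
\end{proof}

\section{Regularized empirical risk}

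\subsection{Two properties of the linear fit}

The coefficients of $F$ depend on the data, and \eqref{C} is sensitive to single samples. The next two lemmas handle these difficulties. They are proved in the supplementary material.

\begin{lemma}\label{loo}
Split each class into blocks of sizes between $n/\log^2n$ and $2n/\log^2n$. There are variables $G_i$ which, given the labels, are independent $\mathcal N(0,1)$ within each block, such that in probability
\[
\max_i\big|z_i-\gamma\nu_i-(y_is+b+\sqrt{\hat r}\,G_i)\big|\to0 .
\]
In particular, the empirical law of $(y_i,z_i)$ converges, with its second moments, to the law of $(y,z)$.
\end{lemma}

Write $P_u^\perp$ for the orthogonal projection onto $u^\perp$. Let $\tilde Z$ be an independent copy of $Z$, and put
\[
W=P_{\boldsymbol\nu}^\perp ZP_{\hth}^\perp,\qquad \tilde W=P_{\boldsymbol\nu}^\perp\tilde ZP_{\hth}^\perp,\qquad \mathcal D=(\mathbf y,m,\hth,\hat b,\mathbf z).
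\]

\begin{lemma}\label{contig}
Given $m$ and labels in which both classes occur, every Borel set $\mathcal B$ satisfies
\[
\Pb\big((\mathcal D,W)\in\mathcal B\big)\le e^{1/(8\lambda)}\,\Pb\big((\mathcal D,\tilde W)\in\mathcal B\big)^{1/2}.
\]
\end{lemma}

\subsection{A criterion for the linear phase}

\begin{proposition}\label{suff}
Suppose that there is a number $\kappa$ with
\begin{equation}\label{D}
\frac\Gamma{2\lambda}<\kappa<2s+\gamma-r\qquad\text{and}\qquad\E\big[\nu\,\ind(z-\kappa\nu\le t)\big]<0\quad\text{for all }t\in\R .
\end{equation}
Then $(\alpha,\lambda)$ is in the linear phase.
\end{proposition}

\begin{proof}
The law of $z$ has full support, so w.h.p.\ the $z_i$ take both signs. Since $\E\nu=0$, condition \eqref{D} is invariant under label symmetry, and it suffices to prove \eqref{C} for $e=1$. We have $F(0,c)=0$, so by homogeneity we may assume $\|w\|^2=\hat r$.

\medskip\noindent\underline{\textbf{Step 1: matching the two classes}}\smallskip

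We claim that w.h.p.
\begin{equation}\label{dom}
\sum_i\nu_i\,\ind(z_i-\kappa\nu_i\le t)\le0\quad\text{for all }t\in\R .
\end{equation}
On any fixed interval $[-T,T]$ this follows from \eqref{D} and Lemma \ref{loo}, because $z-\kappa\nu$ has no atoms. By $\sum\nu_i=0$ and label symmetry, it remains to treat $t\le-T$ for a large constant $T$.

Let $\ell_n=\sqrt{2\log n}$. W.h.p.\ $\max|G_i|\le\ell_n$. Fix a mesh $\varepsilon'>0$, and consider the intervals and left half-lines with endpoints in $\varepsilon'\mathbb Z\cap[-\ell_n+\varepsilon',0]$. In each block, the number of $G_i$ in such a set is binomial with mean at least $e^{\varepsilon'\ell_n/2}$. There are polylogarithmically many sets and blocks. By Chebyshev's inequality, w.h.p.\ all these counts are within a factor $2$ of their means.

Put $R=\sqrt{\hat r}$, and choose $\varepsilon>0$ so that $2q_0:=(2s+\gamma-r-\kappa-3\varepsilon)/\sqrt r>0$. A positive sample counted in \eqref{dom} has $z_i\le t+\kappa$, so $\omega_i$ is close to $1$. By Lemma \ref{loo},
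\[
RG_i\le t+\kappa-\gamma-s-b+\varepsilon=:-Rx .
\]
If $x>\ell_n$ there is no such sample. Otherwise, for a fine enough mesh, their total weight is at most $2ne^{-(x-q_0)^2/2}$.

Now take a negative sample with $t+s-b-2\varepsilon\le RG_j\le t+s-b-\varepsilon$. It has $t-C\le z_j\le t-\varepsilon/2$. Hence it is counted in \eqref{dom} when $T$ is large, and its weight is at least $ce^{-Rx}$. This window for $G_j$ has length $\varepsilon/R$ and left endpoint $-x+q$, where $q=(2s+\gamma-\kappa-3\varepsilon)/R$. So it contains at least $cne^{-(x-q)^2/2}$ negative samples. The ratio of negative to positive weight is at least $c\,e^{(q-R-q_0)x}$, with $c$ independent of $T$. Since $q-R\to2q_0$, the ratio exceeds $1$ for large $T$. This proves \eqref{dom}.

The two classes have the same total $a$-weight. By \eqref{dom}, the monotone coupling gives numbers $\pi_{ij}\ge0$, for $y_i=1$ and $y_j=-1$, with marginals $a_i$ and $a_j$, such that
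\begin{equation}\label{gap}
\delta_{ij}:=z_i-z_j\ge\kappa(\omega_i+\omega_j)\quad\text{whenever }\pi_{ij}>0 .
\end{equation}
As $\omega_i+\omega_j\ge1-\delta_{ij}/4$, these pairs also have $\delta_{ij}\ge\delta_0:=\kappa/(1+\kappa/4)$. By the Cauchy--Schwarz inequality, every $\Delta\in\R^n$ satisfies
\begin{equation}\label{cs}
\sum_{i,j}\pi_{ij}\frac{(\Delta_i-\Delta_j)^2}{\delta_{ij}}\le\frac1\kappa\sum_{i,j}\pi_{ij}\Big(\frac{\Delta_i^2}{\omega_i}+\frac{\Delta_j^2}{\omega_j}\Big)=\frac{\|\Delta\|^2}{\kappa\lambda d}.
\end{equation}

\medskip\noindent\underline{\textbf{Step 2: units close to $\hth$}}\smallskip

Let $w=\hth+v$ and $\Delta=Xv$. Then $\hth^Tw=\hat r-\|v\|^2/2$. Using $\sigma(x)=x+\sigma(-x)$ and \eqref{kkt},
\[
F(w,c)\le\hat r-\frac{\|v\|^2}2+\sum_{i,j}\pi_{ij}(\Delta_j-\Delta_i-\delta_{ij})_+ .
\]
Since $\kappa\lambda>1/2$, we can fix $\varepsilon>0$ with $(1+\varepsilon)^2<2(1-\varepsilon)\kappa\lambda$. Let $\Delta'$ keep the entries of $\Delta$ that exceed $\varepsilon\delta_0/2$ in absolute value. It has at most $Cn\|v\|^2$ nonzero entries. If $\|v\|\le\varepsilon_0$ for a small constant $\varepsilon_0$, then \eqref{rip} gives $\|\Delta'\|\le(1+\varepsilon)\sqrt d\,\|v\|$. By $(x-\delta)_+\le x^2/(4\delta)$ and \eqref{cs}, the last sum is at most
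\[
\sum_{i,j}\pi_{ij}\big(\Delta'_j-\Delta'_i-(1-\varepsilon)\delta_{ij}\big)_+\le\frac{(1+\varepsilon)^2}{4(1-\varepsilon)\kappa\lambda}\|v\|^2 .
\]
So $F(w,c)\le\hat r$ for $\|v\|\le\varepsilon_0$, and the inequality is strict unless $v=0$.

\medskip\noindent\underline{\textbf{Step 3: all other units}}\smallskip

Now write $w=\tau\hth+v$ with $v\perp\hth$, so that $\|v\|^2=\hat r(1-\tau^2)$ and $\|w-\hth\|^2=2\hat r(1-\tau)$. In view of Step 2, it suffices to show that
\begin{equation}\label{global}
V:=\sup_{\|w\|^2=\hat r,\;c}\Big\{F(w,c)+\frac{\hat r(1-\tau)^2}4\Big\}\le\hat r+o_{\Pb}(1).
\end{equation}
For $p\in\R^n$ let $\Psi(p)=\sup_c\sum_ia_iy_i\sigma(p_i+c)$. This function is finite and $\|\mathbf a\|$-Lipschitz, and $\|\mathbf a\|=O(n^{-1/2})$. Let $\mathbf y_\perp$ be the projection of $\mathbf y$ onto $\{\boldsymbol\nu,\mathbf 1\}^\perp$. By \eqref{kkt}, both $\mathbf 1$ and $Xv$ are orthogonal to $\boldsymbol\nu$. Hence
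\[
\sup_cF(w,c)=\Psi(q_w+Wv),\qquad q_w=\tau\mathbf z+(m^Tv)\,\mathbf y_\perp .
\]
By Lemma \ref{contig} we may replace $W$ by $\tilde W$ in proving \eqref{global}.

We next use Gordon's inequality, in the way it is used for projection pursuit in \cite{MZ}. Condition on $\mathcal D$ and write
\[
\Psi(q_w+\tilde Wv)=\sup_{p\perp\boldsymbol\nu}\ \min_{u\perp\boldsymbol\nu,\ \|u\|\le\|\mathbf a\|}\big\{\Psi(q_w+p)+u^T\tilde Zv-u^Tp\big\}.
\]
Let $\xi_0\in\R$, $\xi\in\R^n$, $\xi'\in\R^d$ be independent standard Gaussians. By \cite{Gor}, the expected value of $\sup_{w,p}\min_u$ does not decrease when $u^T\tilde Zv+\|u\|\|v\|\xi_0$ is replaced by $\|v\|\xi^Tu+\|u\|\xi'^Tv$. This direction needs no convexity, and unbounded $p$ is handled by monotone convergence. The term with $\xi_0$ is $O_\Pb(n^{-1/2})$. Both optimal values are $O(n^{-1/2})$-Lipschitz in the Gaussian variables, so they concentrate.

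After the replacement, the minimum over $u$ contributes
\[
-\|\mathbf a\|\,\big(\big\|p-\|v\|P^\perp_{\boldsymbol\nu}\xi\big\|-\xi'^Tv\big)_+ .
\]
Since $\Psi$ is $\|\mathbf a\|$-Lipschitz, we get an upper bound by dropping this term and restricting $p$ to the ball of radius $|\xi'^Tv|$ around $\|v\|P_{\boldsymbol\nu}^\perp\xi$. Therefore
\begin{equation}\label{ao}
V\le\sup_{w,\Delta}\Big\{\Psi(\tau\mathbf z+\|v\|\xi+\Delta)+\frac{\hat r(1-\tau)^2}4\Big\}+o_\Pb(1),
\end{equation}
where $\Delta\perp\boldsymbol\nu$ and $\|\Delta\|\le|\xi'^Tv|+|m^Tv|\,\|\mathbf y_\perp\|\le\|v\|\max_\pm\big\|\xi'\pm\|\mathbf y_\perp\|P_{\hth}^\perp m\big\|$. By Lemma \ref{loo} and \eqref{fp},
\[
\frac{\|\mathbf y_\perp\|^2}n\to4\rho_1\rho_{-1}-\frac{(\E\omega)^2}{\E\omega^2},\qquad
\|P_{\hth}^\perp m\|^2\to\mu^2-\frac{s^2}r=\frac{\mu^2\alpha\gamma^2\E\omega^2}r\le\frac{\E\omega^2}{\alpha(\E\omega)^2}.
\]
It follows that $\|\Delta\|^2\le(\Gamma+o_\Pb(1))\,d\,\|v\|^2$.

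To bound \eqref{ao}, pass to a subsequence on which these limits hold almost surely, and take near-maximizers. Along a further subsequence $\tau$ converges, and the empirical law of $(y_i,z_i,\xi_i,\Delta_i)$ converges in the Wasserstein distance $W_1$, since its second moments are bounded. In the limit $(y,z,\xi,\Delta)$, the variable $\xi$ is independent of $(y,z)$, and
\[
\E[\nu\Delta]=0,\qquad\alpha\,\E\Delta^2\le\Gamma r(1-\tau^2).
\]
The functional $\Psi$ passes to the limit, because it tests the difference of two measures of equal mass against $1$-Lipschitz functions.

The limiting measures are $\frac\alpha\lambda\,\omega\,\ind(y=\pm1)\,d\Pb$. By \eqref{D} and the independence of $\xi$, they have a coupling $\pi$ with $\xi_+=\xi_-$ and $\delta:=z_+-z_-\ge\kappa(\omega_++\omega_-)$. Put $D=\Delta_+-\Delta_-$. By \eqref{stein} and the computation in \eqref{cs},
\[
\int\delta\,d\pi=r,\qquad\int D\,d\pi=0,\qquad\int\frac{D^2}\delta\,d\pi\le\frac{\alpha\,\E\Delta^2}{\kappa\lambda}\le2r(1-\tau^2).
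\]
So the limit of $\Psi$ is at most
\[
\int(\tau\delta+D)_+\,d\pi\le\int\frac{((1+\tau)\delta+D)^2}{4\delta}\,d\pi\le\frac{r(1+\tau)^2}4+\frac{r(1-\tau^2)}2=r-\frac{r(1-\tau)^2}4 .
\]
This proves \eqref{global}, and Theorem \ref{cert} applies.
\end{proof}

\subsection{A criterion for the nonlinear phase}

For a level $t$ define
\[
N(t)=\E\big[\ind(y=-1)\,\omega\,(t-z)_+\big].
\]
On $\{y=-1,\ z\le t\}$ we have $\omega\le e^z\le e^t$ and $g\le z+\gamma e^t$. Hence $N(t)\le e^t$, and
\begin{equation}\label{N}
N(t)\le\sqrt r\,\exp\Big(t-\frac{(b-s-t-\gamma e^t)^2}{2r}\Big)\qquad\text{if }t+\gamma e^t\le b-s .
\end{equation}

\begin{proposition}\label{nec}
Given $\varepsilon\in(0,1)$ and $\bar\alpha$, there is $p_0>0$ with the following property for all $\alpha\le\bar\alpha$ and $\lambda>0$. Let $z_0,t\in\R$, $\omega_0=S(-z_0)$ and $P_0=\Pb(y=1,z\le z_0)$. If $P_0<p_0$ and
\begin{equation}\label{inst}
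P_0\,\omega_0\Big(t-z_0+\frac{(1-\varepsilon)\omega_0}{2\lambda}\Big)>N(t),
\end{equation}
then $(\alpha,\lambda)$ is in the nonlinear phase.
\end{proposition}

\begin{proof}
Let $A=\{i:y_i=1,\ z_i\le z_0\}$, so that $|A|/n\to P_0>0$. We first separate $A$ from the other samples. Let $q$ and $q'$ be probability vectors supported on $A$ and on its complement. Sort $q'$ in decreasing order and cut it into groups of $J|A|$ entries. The Euclidean norms of all groups after the first sum to at most $(J|A|)^{-1/2}$, while $\|q\|\ge|A|^{-1/2}$. If $p_0$ is small, \eqref{rip} with accuracy $\varepsilon'$ gives
\[
\|X^T(q-q')\|\ge\sqrt{d/|A|}\,\Big(1-\varepsilon'-\frac{1+\varepsilon'}{\sqrt J}\Big)\ge\sqrt{(1-\varepsilon)d/|A|}
\]
for suitable constants $\varepsilon'$ and $J$. This bounds the distance between the two convex hulls.

Put $u=(1-\varepsilon)\omega_0/\lambda$. There is thus an affine function $\varphi(x)=v^Tx+c$ whose values $\varphi_i=\varphi(x_i)$ satisfy
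\[
\varphi_i\le-u\ \ (i\in A),\qquad\varphi_i\ge0\ \ (i\notin A),\qquad\frac{\lambda d}2\|v\|^2\le\frac{|A|\,\omega_0u}2 .
\]
Both sets have size of order $n$ and $\|Xv\|^2\le Cn$. So $|c|\le C$ and $\sum\varphi_i^2\le Cn$.

Let $K-1$ units reproduce the linear fit on the sample. Let the last unit compute, up to a constant, $\max\{\hth^Tx+\hat b+\varphi(x),\,t\}$. With the appropriate $b_0$,
\[
f(x_i)=z_i+\frac1K\big(\varphi_i+(t-z_i-\varphi_i)_+\big).
\]
Since $l''\le1/4$ and $\sum\nu_i\varphi_i=\lambda d\,\hth^Tv$,
\[
\hat R(f)-L^*\le-\frac1K\Big(\sum_i\nu_i(t-z_i-\varphi_i)_+-\frac{\lambda d}2\|v\|^2\Big)+\frac{Cn}{K^2}.
\]
The bracket is at least $|A|\,\omega_0(t-z_0+u/2)-\sum_{y_j=-1}\omega_j(t-z_j)_+$. By \eqref{inst} and Lemma \ref{loo}, this is w.h.p.\ at least a positive constant times $n$. A large fixed $K$ finishes the proof.
\end{proof}

The two criteria lead to our main result.

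\begin{theorem}\label{main}
Let $l$ be the logistic loss, let $(r,s,b,\gamma)$ solve \eqref{fp}, and let $\Lambda=\lambda(2s+\gamma-r)$.
\begin{enumerate}
\item[(i)] If $\Lambda>\frac12\Gamma(1+\frac r4)(1+\frac r2)$, and in particular if $\Lambda>\frac12e^{7r/4}$, then $(\alpha,\lambda)$ is in the linear phase.
\item[(ii)] If $\Lambda<\frac12$, then $(\alpha,\lambda)$ is in the nonlinear phase.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\delta>0$ solve $\delta+r\min(1,\delta/4)=2s+\gamma-r$. Then $\delta\ge(2s+\gamma-r)/(1+r/4)$ and $\gamma-\delta\le2r$.

Use the variable $h=z+\gamma(S(z)-\frac12)$. The inverse map $z(h)$ is increasing and $1$-Lipschitz. By \eqref{scalar}, $h=g+\gamma y/2$. So the $\omega$-weighted laws of $h$ in the two classes have densities
\[
q_y(h)\propto\exp\Big(-\frac{(h-b-y(s+\gamma/2))^2}{2r}\Big)\,S(-y\,z(h)),
\]
and they have equal mass. Moreover
\[
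\frac d{dh}\log\frac{q_1(h+\delta)}{q_{-1}(h)}\ge\frac{2s+\gamma-\delta}r-1-\big(S(z(h+\delta))-S(z(h))\big)\ge0 .
\]
A monotone likelihood ratio implies stochastic order. Hence the two laws have a coupling with $h_+-h_-\ge\delta$.

Under this coupling let $\Omega=\omega_++\omega_-$. Then $0\le1-\Omega=S(z_+)-S(z_-)\le(z_+-z_-)/4$ and $z_+-z_-+\gamma(1-\Omega)\ge\delta$. Therefore
\[
\delta\,\Omega\le z_+-z_-+(\gamma-\delta)(1-\Omega)\le(1+r/2)(z_+-z_-).
\]
By hypothesis we can choose $\kappa$ with $\Gamma/(2\lambda)<\kappa<\delta/(1+r/2)$. Since $z_+-z_-\ge\delta/(1+\gamma/4)$, the difference $(z_+-\kappa\nu_+)-(z_--\kappa\nu_-)=z_+-z_--\kappa\Omega$ is bounded below by a positive constant. Both variables have full support, so \eqref{D} holds. The simpler condition follows from \eqref{Gamma}.

(ii) Choose $\varepsilon$ and $\tau$ with $2s+\gamma-r<\tau<(1-\varepsilon)/(2\lambda)$. Put $z_0=t+\tau$ and let $t\to-\infty$. Then $P_0\to0$, $\omega_0\to1$, and the bracket in \eqref{inst} has a positive limit. Since $z\le g+\gamma$,
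\[
\log P_0\ge-\frac{(b+s+\gamma-\tau-t)^2}{2r}-O(\log|t|).
\]
With \eqref{N} this gives $\log(P_0/N(t))\ge|t|\,(\tau-2s-\gamma+r)/r-o(|t|)\to\infty$. So Proposition \ref{nec} applies.
\end{proof}

\section{Theoretical phase boundary and generalization error curves}

\subsection{Effect of regularization}

The calculations for the next theorem are in Section \ref{calc}.

\begin{theorem}\label{phase}
Fix $\mu$ and $\rho_1$, and let $l$ be the logistic loss.
\begin{enumerate}
\item[(a)] For every $\alpha>0$, all sufficiently large $\lambda$ are in the linear phase, and all sufficiently small $\lambda$ are in the nonlinear phase.
\item[(b)] There are $0<c<C$ such that, for all large $\alpha$, every $\lambda\ge C\sqrt\alpha$ is in the linear phase and every $\lambda\le c\sqrt\alpha$ is in the nonlinear phase.
\item[(c)] Let
\[
\beta_*=\frac{\big(\sqrt3+\sqrt{1+2\min(\rho_1,\rho_{-1})}\big)^2}{4\rho_1\rho_{-1}},
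\]
which equals $5+2\sqrt6$ for equal clusters. For every $\varepsilon>0$ and all small enough $\alpha$, every $\lambda\ge e^{-(\beta_*-\varepsilon)/\alpha}$ is in the linear phase and every $\lambda\le e^{-(\beta_*+\varepsilon)/\alpha}$ is in the nonlinear phase.
\end{enumerate}
\end{theorem}

Little regularization is needed at either end. In (b), the penalty per sample has coefficient $\lambda/\alpha\asymp\alpha^{-1/2}$, which tends to zero. On the other hand, the interpolation peak of the linear curve forms as $\lambda\to0$ \cite{MKLUZ}. By (a), this limit leaves the linear phase at every $\alpha$.

\subsection{Equal cluster sizes}

Let $\rho_1=1/2$ and $\mu=1$. Then $b=0$ by symmetry, and by \eqref{fp} the error \eqref{error} equals
\[
\Phi\Big(-\sqrt{\frac\alpha{\alpha+\Gamma}}\Big).
\]
As $\lambda\to\infty$ we have $r\to0$ and $\Gamma\to1$, and this tends to the Bayes-optimal error computed in \cite{MKLUZ}. So strongly regularized networks approach the Bayes-optimal curve uniformly in their width.

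The criterion also applies at ordinary parameter values. Take $\lambda=5$, the value suggested in \cite{ABS} for equal clusters, and any $\alpha\le10$. By \eqref{fp}, $\gamma\le1/5$ and $\lambda\gamma\ge2/3$. Also $\E\omega\le1/2$, because $yz\ge\sqrt r\,yG$. Hence $s\le1$ and $r\le s^2+\gamma s\le1.2s$, and
\[
\Lambda\ge\tfrac23+4s>\tfrac12+3.6s\ge\tfrac12e^{2.1s}\ge\tfrac12e^{7r/4}.
\]
The whole logistic curve for $\lambda=5$ and $0<\alpha\le10$ is therefore exact at every width.

\subsection{The square loss}

\begin{proposition}\label{square}
For $l(x)=\frac12(1-x)^2$, every $(\alpha,\lambda)$ is in the nonlinear phase, already with $K=1$.
\end{proposition}

\begin{proof}
By Theorem 1 of \cite{LSGPKZ}, the empirical law of the fitted values $z_i$ of ridge least squares converges to a mixture of two nondegenerate Gaussians. So w.h.p.\ at least $cn$ of them are below $-2$. The network $f(x)=-1+\sigma(\hth^Tx+\hat b+1)$ has the same penalty as the linear fit. It increases no loss term, and it lowers each of these $cn$ terms by at least $1/2$.
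\end{proof}

\section{Conclusion}

Whether the ReLU can be dropped depends on the loss. With the square loss it never can. With the logistic loss it can, exactly and at all widths, once $\lambda$ is large enough. The required $\lambda$ is exponentially small in $1/\alpha$ for small $\alpha$, and of order $\sqrt\alpha$ for large $\alpha$.

At intermediate $\alpha$ there is a gap between the two conditions of Theorem \ref{main}, and we have not shown that the phases are separated by a single curve. We also do not determine the test error in the nonlinear phase, or whether gradient descent reaches the global minimum.

\section{Supplementary material}

\subsection{Proof of Lemma \ref{loo}}

We use the leave-one-out method (\cite{EK}, \cite{SC}) and then leave out whole blocks. Condition on $\mathbf y$ and $m$. Write $\tilde x_i=(x_i,1)$ and $\hat\vartheta=(\hth,\hat b)$. For a set $B$ of at most $2n/\log^2n$ samples, let $L_B$ be $L$ without those samples, and let $\vartheta_B=(\theta_B,b_B)$ be its minimizer. We abbreviate $\{i\}$ to $i$. We work on the event that $\|X\|\le C\sqrt n$, $\|m\|\le C$, and both classes have size of order $n$.

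From $L_B(\vartheta_B)\le L_B(0)$ we get $\|\theta_B\|\le C$. Most samples of each class then have $|\theta_B^Tx_j|\le C$, so also $|b_B|\le C$. At any point of a fixed ball, half of the fitted values are bounded by a constant. Together with the ridge term, this gives $\nabla^2L_B\succeq cnI$ on the ball.

Let $H_i=\nabla^2L_i(\vartheta_i)$, which is independent of $\epsilon_i$. Gaussian tail bounds for linear and quadratic forms show that w.h.p., for all $j\ne i$,
\[
|\tilde x_j^TH_i^{-1}\tilde x_i|+|\tilde x_i^TH_i^{-1}\tilde x_i-\operatorname{tr}H_i^{-1}|\le C\sqrt{\log n/n}.
\]
The point $\hat\vartheta$ solves $\nabla L_i(\vartheta)=\nu_i\tilde x_i$. By Taylor's formula, $\vartheta'=\vartheta_i+\nu_iH_i^{-1}\tilde x_i$ solves it up to an error $\sum_{j\ne i}O(\log n/n)\,\tilde x_j$, whose norm is $O(\log n)$. Strong convexity gives $\|\hat\vartheta-\vartheta'\|\le C\log n/n$. Thus, with errors $O(\log n/\sqrt n)$,
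\[
z_i\approx\tilde x_i^T\vartheta_i+\nu_i\operatorname{tr}H_i^{-1},\qquad z_j\approx\tilde x_j^T\vartheta_i\quad(j\ne i).
\]
By the second relation, $H=\nabla^2L(\hat\vartheta)$ differs from $H_i$ by a positive rank one matrix plus a matrix of norm $O(\sqrt n\log n)$. Hence $\operatorname{tr}H_i^{-1}=\hat\gamma+o(1)$ uniformly in $i$, where $\hat\gamma=\operatorname{tr}H^{-1}\le C$.

Let $B$ be the block containing $i$. The gradient of $L_B$ at $\hat\vartheta$ and at $\vartheta_i$ has norm at most $C\sqrt{n|B|}$. So both points are within $C/\log n$ of $\vartheta_B$. Since $\vartheta_i-\vartheta_B$ is independent of $\epsilon_i$, w.h.p.
\[
\max_i|\tilde x_i^T(\vartheta_i-\vartheta_B)|\le C/\sqrt{\log n}.
\]
Define $G_i=\epsilon_i^T\theta_B/\|\theta_B\|$. These variables are independent standard Gaussians within $B$, and w.h.p.\ $\max|G_i|\le\sqrt{2\log n}$. By Theorem \ref{lin}, uniformly in $i$,
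\[
\tilde x_i^T\vartheta_B=y_im^T\theta_B+b_B+\|\theta_B\|G_i=y_is+b+\sqrt{\hat r}\,G_i+o_\Pb(1).
\]
This is the claim with $\hat\gamma$ in place of $\gamma$.

By Chebyshev's inequality in each block, the empirical law of $(y_i,G_i)$ converges with its second moments to that of $(y,G)$. Therefore $\frac1n\sum l(y_iz_i)=\psi(\hat\gamma)+o_\Pb(1)$, where $\psi(\gamma')$ is the value of $\E\,l(yz)$ when $\gamma'$ replaces $\gamma$ in \eqref{scalar}. The function $\psi$ is continuous and strictly decreasing. So Theorem \ref{lin} forces $\hat\gamma\to\gamma$. \qed

\subsection{Proof of Lemma \ref{contig}}

Conditioning on a critical point tilts the Gaussian law by the determinant of the Hessian, as in the Kac--Rice method \cite{MBB}. We show that this tilt is bounded in $L^2$.

Let $\xi\sim\mathcal N(0,I_{d+1})$ be independent of everything else. The map $\nabla L$ is a diffeomorphism onto an open neighborhood of $0$. Let $\vartheta^\varepsilon$ solve $\nabla L(\vartheta)=\varepsilon\xi$, on the event $E_\varepsilon$ that a solution exists. Almost surely, $E_\varepsilon$ holds for small $\varepsilon$ and $\vartheta^\varepsilon\to\hat\vartheta$. By a change of variables, on $E_\varepsilon$ the pair $(Z,\vartheta^\varepsilon)$ has density proportional to
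\[
\exp\Big(-\frac{\|Z\|_F^2}2-\frac{\|\nabla L(\vartheta)\|^2}{2\varepsilon^2}\Big)\,J,\qquad J=\det\nabla^2L(\vartheta).
\]
Define $\mathcal D$, $\boldsymbol\nu$, $W$ and $\tilde W$ from $\vartheta^\varepsilon=(\theta,c)$. Condition on $\vartheta^\varepsilon$ and $Z\theta$, which fix $\mathbf z$ and $\boldsymbol\nu$. Then condition on $Z^T\boldsymbol\nu$, which fixes $\nabla L$. The remaining component of $Z$ is $W$. Its conditional density with respect to the law of $\tilde W$ is $J/\tilde\E J$, where $\tilde\E$ is expectation under that law.

Let $D=\operatorname{diag}(S'(z_i))$ and $\tilde D=D-D\mathbf 1\mathbf 1^TD/(\mathbf 1^TD\mathbf 1)$. These are fixed by the conditioning, and $0\preceq\tilde D\preceq I/4$. By the Schur complement formula,
\[
J=(\mathbf 1^TD\mathbf 1)\det(\lambda dI+X^T\tilde DX),\qquad\nabla_X\log J=2\tilde DX(\lambda dI+X^T\tilde DX)^{-1}.
\]
This gradient has rank at most $d$ and operator norm at most $1/(2\sqrt{\lambda d})$. So $\log J$ is $1/(2\sqrt\lambda)$-Lipschitz in $W$, and \eqref{herbst} gives $\tilde\E J^2\le e^{1/(4\lambda)}(\tilde\E J)^2$. By the Cauchy--Schwarz inequality, for bounded continuous $\phi\ge0$,
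\[
\E[\phi(\mathcal D,W);E_\varepsilon]\le e^{1/(8\lambda)}\,\E[\phi(\mathcal D,\tilde W)^2;E_\varepsilon]^{1/2}.
\]
Let $\varepsilon\to0$. The projections converge, since $\hth=0$ only when the two sample means coincide, which has probability zero. Approximating the indicator of $\mathcal B$ by continuous functions completes the proof. \qed

\subsection{Proof of Theorem \ref{phase}}\label{calc}

From \eqref{fp} we have
\begin{equation}\label{crude}
1-\alpha\min(1,\gamma/4)\le\lambda\gamma\le1,\quad r\le\frac{\alpha^2\mu^2+\alpha}{\lambda^2},\quad s\le\mu\sqrt r,\quad\E(\gamma\omega)^2\le\frac r\alpha .
\end{equation}
Write $\gamma\omega=U(yg)$, where $U(x)$ solves $U=\gamma S(-x-U)$. The function $U$ is positive, decreasing and $1$-Lipschitz. Put $M=\log\gamma$. For large $M$, the identity $x+U=\log(\gamma/U-1)$ gives
\begin{equation}\label{U}
\begin{gathered}
c\,e^{-(x-M)_+}\le U(x)\le\max(1,M-x)\quad\text{for all }x,\\
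U(x)=(M-x)_++O(\log M)\quad\text{for }|x|\le M^3 .
\end{gathered}
\end{equation}
We will specify $z_0$ in Proposition \ref{nec} through a number $g_0$, by $z_0=g_0+U(g_0)$. Then $\gamma\omega_0=U(g_0)$ and $P_0=\rho_1\Phi((g_0-s-b)/\sqrt r)$.

\medskip\noindent\emph{\textbf{Part (a)}}\smallskip

As $\lambda\to\infty$, \eqref{crude} gives $r\to0$ and $\liminf\Lambda\ge1$. So Theorem \ref{main}(i) applies.

Let $\lambda\to0$. By Theorem \ref{main}(ii) we may assume $\Lambda\ge1/2$, and by label symmetry that $b\le0$. Since $2s-r\le\mu^2$, we have $\gamma\to\infty$. By \eqref{crude} and Markov's inequality, the event $\{y=1,\ G\le0,\ \gamma\omega\le C\sqrt r\}$ has positive probability. On it $z\le C'\sqrt r$, so $\gamma\le C\sqrt r(1+e^{C'\sqrt r})$. Hence $r\to\infty$ and $M\le C''\sqrt r$.

Take $\varepsilon=1/3$, $t=-2M$ and $g_0=s+b-T\sqrt r$. For a large constant $T$, we have $P_0=\rho_1\Phi(-T)<p_0$ and $g_0\le-12M$. By \eqref{U}, $z_0\le M$ and $\omega_0/\lambda\ge\gamma\omega_0\ge12M$. The left side of \eqref{inst} is then at least $12P_0M^2e^{-M}$, while $N(t)\le e^{-2M}$. So Proposition \ref{nec} applies.

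\medskip\noindent\emph{\textbf{Part (b)}}\smallskip

Here constants depend only on $\mu$ and $\rho_1$. By \eqref{stein}, $\E[\omega\,yz]\ge0$. Since $xS(-x)\le1-\frac12(-x)_+$, this gives $\E(-yz)_+\le2$. On the other hand, using \eqref{crude} and the class with $yb\le0$,
\[
\E(-yz)_+\ge\E(-yg)_+-\gamma\E\omega\ge c(\sqrt r+|b|)-\sqrt{r/\alpha}.
\]
So for large $\alpha$ the quantities $r$, $s$, $|b|$ and $\E z^2$ are bounded. Hence $\E\omega$ and $\E S'(z)$ are bounded below, and $\gamma\le C/\sqrt\alpha$. Now \eqref{fp} gives $\gamma\asymp1/(\lambda+\alpha)$ and $s\asymp\alpha/(\lambda+\alpha)$.

If $\lambda\ge\alpha$, then $r/s\le\alpha\gamma+\gamma/\mu^2\le3/2$. So $\Lambda\ge\lambda s/2\ge c\alpha$, and Theorem \ref{main}(i) applies.

If $\lambda\le\alpha$, then $r,s\asymp1$ and $|z-g|\le C/\alpha$. With $\nu_0=(y+1)/2-S(g)$, we get from \eqref{fp} and \eqref{stein}
\[
\E\nu_0=O(1/\alpha),\qquad\E[\nu_0g]=\lambda r/\alpha+O(1/\alpha).
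\]
By Bayes' rule, $\Pb(y=1\mid g)=S(g+Ag+B)$, where $A=2s/r-1$ and $B$ are bounded. Thus $\E[\nu_0\mid g]=w(g)(Ag+B)$, where $0<w\le1/4$ and $w$ is uniformly bounded below on compact sets. With $\bar g=\E[wg]/\E w=O(1)$,
\[
A\,\E[w\,(g-\bar g)^2]=\E[\nu_0(g-\bar g)]=\lambda r/\alpha+O(1/\alpha),
\]
and the expectation on the left is of order one. Consequently
\[
\lambda(c\lambda-C)/\alpha\le\Lambda\le C\lambda(\lambda+1)/\alpha .
\]
As $r$ is bounded, Theorem \ref{main} gives both claims.

\medskip\noindent\emph{\textbf{Part (c)}}\smallskip

We argue along sequences with $\alpha\to0$. If $\lambda$ is bounded below, \eqref{crude} gives $r\to0$ and $\liminf\Lambda\ge1$, so the pair is in the linear phase. Assume then that $\lambda\to0$. We have $\lambda\gamma\to1$ and $M=\log(1/\lambda)+o(1)$.

\emph{The fixed quantities.} Let $\bar u=\gamma\E\omega$. Given $y$, the variable $U(yg)$ has mean $\bar u/(2\rho_y)$, and variance at most $r$ by the Gaussian Poincar\'e inequality. So $\gamma^2\E\omega^2=\bar u^2/(4\rho_1\rho_{-1})+O(r)$, and \eqref{fp} gives
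\[
s=\alpha\mu^2\bar u,\qquad r\sim\frac{\alpha\bar u^2}{4\rho_1\rho_{-1}},\qquad\Gamma\to1 .
\]
Since $s+\sqrt r=o(\bar u)$, we also have $U(yb)\sim\bar u/(2\rho_y)$ for both labels. By \eqref{U} this forces $|b|<M$, and then $\rho_1(M-b)=\rho_{-1}(M+b)+o(M)$. With $b'=\rho_1-\rho_{-1}$ we conclude that
\begin{equation}\label{small}
b=(b'+o(1))M,\qquad s=o(M),\qquad r\sim4\rho_1\rho_{-1}\alpha M^2 .
\end{equation}
For $q>0$ define
\[
Q(q)=\frac{(3+b'+2q)^2-(1+b'+q)^2}{2q}=\frac{(2+q)(4+2b'+3q)}{2q}.
\]
Its minimum is $(\sqrt3+\sqrt{1+2\rho_1})^2$. This is at least $4\rho_1\rho_{-1}\beta_*$, with equality if $\rho_1\le1/2$.

\emph{The nonlinear side.} Suppose $\liminf\alpha M>\beta_*$, and assume $\rho_1\le1/2$ by label symmetry. By \eqref{small} there is $q>0$ with $\liminf r/M>Q(q)$. Take $t=-(1+q)M$ and $g_0=-(3+2q+\varepsilon')M$ for a small $\varepsilon'>0$. Then $z_0\sim M$ and $\omega_0/\lambda\sim(4+2q+\varepsilon')M$. If the $\varepsilon$ of Proposition \ref{nec} is small enough, the left side of \eqref{inst} is at least $P_0e^{-M}$. Since $M^2/r\to\infty$, we have $P_0\to0$, and by \eqref{N}
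\[
\log\frac{P_0e^{-M}}{N(t)}\ge qM-\frac{M^2}{2r}\Big((3+b'+2q+\varepsilon')^2-(1+b'+q)^2+o(1)\Big)-O(\log M).
\]
For small $\varepsilon'$ this tends to infinity, and Proposition \ref{nec} applies.

\emph{The linear side.} Suppose $\limsup\alpha M<\beta_*$. Then $\limsup r/M<\min Q$, also after exchanging the labels. Take $\kappa=(1+\alpha)\Gamma/(2\lambda)$, so that $\chi:=1-\kappa/\gamma\to1/2$. The first condition in \eqref{D} holds because $r=O(M)=o(\gamma)$. By label symmetry it suffices to check the second one for $t\le b$.

We have $z-\kappa\nu=g+\chi\,y\,U(yg)$. For $y=-1$ this is at most $g$. For $y=1$ it is at most $t$ exactly when $g\le t-D$, where $D=\chi U(t-D)$. The number $D$ increases as $t$ decreases. By \eqref{U}, $D\sim M-t$ uniformly for $-M^2\le t\le b$. In particular $D\ge cM$ for all $t\le b$.

Put $x=b-t\ge0$. The positive class contributes at most
\[
\big(U(t-D)+\sqrt r\big)\,e^{-(x+D)^2/(2r)}\le CD\,e^{-(x+D)^2/(2r)}
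\]
to $\gamma\,\E[\omega\,\ind(z-\kappa\nu\le t)]$. Keeping only $g\in[t-1,t]$ and using \eqref{U}, the negative class contributes at least
\[
c\,r^{-1/2}\exp\Big(-(-t-M)_+-\frac{(x+1+s)^2}{2r}\Big).
\]
Since $1+s=o(D)$ and $r=O(D)$, the logarithm of the ratio of negative to positive contributions is at least
\[
(1-o(1))\frac{D(D+2x)}{2r}-(-t-M)_+,
\]
uniformly in $t\le b$. We check that this is positive in three ranges.
\begin{itemize}
\item For $t\ge-M$ the second term vanishes.
\item For $t=-(1+q)M\in[-M^2,-M)$ the expression equals $qM\big((1-o(1))\,Q(q)M/r-1\big)$, which is positive because $\limsup r/M<\min Q$.
\item For $t<-M^2$ we have $D/r\to\infty$ and $(-t-M)_+\le x$.
\end{itemize}
So \eqref{D} holds, and Proposition \ref{suff} completes the proof. \qed

\end{document}
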